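\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Note On The Parallel Complexity Of Deterministic Maximization With Bounded Curvature And Submodularity Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a monotone function with curvature at most $\kappa$ and (element-wise) submodularity ratio at least $\gamma$ under a cardinality constraint. For every fixed $\gamma<1$, a deterministic algorithm with polynomially many value queries needs $n^{\Omega(1)}$ adaptive rounds to improve by a constant on the one-round ratio $\gamma(1-\kappa)$. A randomized algorithm reaches $\gamma(1-\kappa)+\kappa(1-e^{-\gamma})-\varepsilon$ in polylogarithmically many rounds. Conversely, for every $\gamma\le 1$ and all fixed $\delta,\varepsilon>0$, we attain the latter ratio deterministically in polynomial time and $O(n^{\delta})$ rounds. For submodular functions this ratio is $1-\kappa/e-\varepsilon$. The lower bound does not cover $\gamma=1$.
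\end{abstract}

Let $f:2^{E}\to\mathbb{R}_{\ge0}$ be a monotone function on $n$ elements with $f(\emptyset)=0$, and write $f(e|S)=f(S+e)-f(S)$. The function is \emph{submodular} when $f(e|S)$ never increases as $S$ grows. Two parameters refine this notion. The \emph{curvature} $\kappa$ \cite{CC} limits how far a marginal value can fall, and the \emph{submodularity ratio} $\gamma$ limits how far it can rise. Under a cardinality constraint, the best ratio achievable with polynomially many queries is $1-\kappa/e$ when $\gamma=1$ \cite{SVW}, and $1-e^{-\gamma}$ when $\kappa=1$ \cite{HFWK}. The two parameters are studied together in \cite{Origin}.

Buchbinder and Feldman \cite{BF} showed that the ratio $1-1/e-\varepsilon$ for submodular functions needs no randomness, even over a matroid. Li \cite{Li} considered their local search for functions with bounded curvature and submodularity ratio. These algorithms are sequential. A separate line of work, begun by Balkanski and Singer \cite{BS}, reaches $1-1/e-\varepsilon$ in polylogarithmically many rounds of parallel queries \cite{BRS,EN}, and it relies on random sampling. We ask whether an algorithm for the functions of \cite{Li} can be both deterministic and parallel. For submodular functions, the polynomial round lower bound of \cite{LLV} and the deterministic query lower bound of \cite{Knap} apply only at, or very near, the ratio $1-1/e$. The universal set families of \cite{CUV,AUV} derandomize sampling for the unconstrained problem. The closest analogue of our question is due to Karp, Upfal and Wigderson \cite{KUW}, who separated deterministic from randomized parallel search in independence systems.

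Our main theorem gives a negative answer for every $\gamma<1$, however close to $1$. Let $\mathcal C(\gamma,\kappa)$ be the class of functions $f$ as above with submodularity ratio at least $\gamma$ and curvature at most $\kappa$.

\begin{theorem}\label{lower}
For all $\gamma,\varepsilon\in(0,1)$ there is a constant $a$ with the following property. Let $\kappa\in[0,1]$, and let $q,R\ge2$ and $n\ge R^{q^{a}}$ be integers. There is a $k$ such that no deterministic algorithm with $R$ rounds of at most $n^{q}$ value queries each achieves the ratio $\gamma(1-\kappa)+\varepsilon$ for $\max\{f(S):|S|\le k\}$ on $\mathcal C(\gamma,\kappa)$.
\end{theorem}

\begin{theorem}\label{upper}
Let $\gamma\in(0,1]$, $\kappa\in[0,1]$, $\varepsilon>0$ and $\delta\in(0,1/2]$, where $\delta$ may depend on $n$. Given $\kappa$, a deterministic algorithm achieves the ratio
\[
\gamma(1-\kappa)+\kappa(1-e^{-\gamma})-\varepsilon
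\]
for $\max\{f(S):|S|\le k\}$ on $\mathcal C(\gamma,\kappa)$. It uses $O_\varepsilon(n^{\delta}\log^{4}n)$ rounds and $n^{O(\delta^{-2}\log(1/\delta))+O_\varepsilon(1)}$ queries and time. A randomized algorithm achieves the same ratio with probability at least $1-1/n$, using $O_\varepsilon(\log^{3}n)$ rounds and $n^{O_\varepsilon(1)}$ queries.
\end{theorem}

The ratio in Theorem \ref{lower} is tight. If $S$ is a feasible set maximizing $\sum_{e\in S}f(e)$ and $O$ is optimal, then
\[
f(S)\ge(1-\kappa)\sum_{e\in S}f(e)\ge(1-\kappa)\sum_{e\in O}f(e)\ge\gamma(1-\kappa)f(O).
\]
This takes one round of value queries and works for any matroid. So for $\gamma<1$, deterministic algorithms with polynomially many queries do no better in $n^{o(1)}$ rounds than in one. Without a curvature bound they achieve no constant ratio.

The two theorems also describe the trade-off between rounds and queries. Fix $\gamma<1$, $\kappa>0$, and a target ratio strictly between $\gamma(1-\kappa)$ and $\gamma(1-\kappa)+\kappa(1-e^{-\gamma})$. With $n^{q}$ queries, for a large constant $q$, the deterministic round complexity is $n^{q^{-\Theta(1)}}$. For polylogarithmically many rounds, $n^{(\log n)^{\Theta(1)}}$ queries are necessary and sufficient.

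What is new in Theorem \ref{upper} is the deterministic round bound, which as far as we know is new even for $\gamma=1$. We claim no novelty for the ratio. The randomized statement is an application of adaptive sequencing \cite{BRS}, included to make the separation self-contained.

We now fix the definitions.

\begin{definition}[Curvature]
The function $f$ has curvature at most $\kappa$ if $f(e|S)\ge(1-\kappa)f(e)$ whenever $e\notin S$.
\end{definition}

\begin{definition}[Submodularity Ratio]
The function $f$ has submodularity ratio at least $\gamma$ if $f(e|A)\ge\gamma f(e|B)$ whenever $A\subseteq B$ and $e\notin B$. This is the notion used in \cite{Li}. Such functions are also called $\gamma$-weakly DR.
\end{definition}

\begin{definition}[Rounds]
An algorithm has $R$ rounds if its value queries form $R$ batches, each determined by the answers to earlier batches. Infeasible sets may be queried. In the lower bound, computation is unlimited.
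\end{definition}

\paragraph{The lower bound.}
The adversary gives an element a small marginal value when the queries make it predictable from a few elements already present. Such a rule has diminishing returns, but it need not describe the marginal values of any set function. We therefore build a long chain of increasingly strict rules. Between each two consecutive rules we place a set function whose marginal values lie between them. The gaps telescope when these functions are averaged.

We may assume that the algorithm queries its output in its last round. This costs one round, which is absorbed by increasing $a$ by one. Set
\begin{gather*}
\lambda=\min\{1-\gamma,\varepsilon/10\},\qquad J=\lceil 6/\lambda^{2}\rceil,\qquad b=n^{1/(2J+2)},\\
j_i=(q+1)(2J+2)^{i+1},\qquad j=j_J,\qquad W=(J+1)jR(R+1),\\
K_0=7JW,\qquad K_{i+1}=K_i^{\,j+1},\qquad K=K_J,\qquad k=\lfloor\lambda K\rfloor .
\end{gather*}
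Since $K^{2j+8}=R^{O_J(q^{J+2})}$, we can choose $a$ so that the hypothesis gives $n\ge K^{2j+8}$. Note also that
\begin{equation}\label{small}
1\le W\le K/(7J)\le\lambda k .
\end{equation}

For a family $\F$ of sets, let $d(T)$ be the number of members containing $T$. The elements \emph{predicted} by $T$ are
\[
P_\F(T)=\{e\notin T:\ d(T+e)>d(T)/b\}.
\]
The first lemma is a counting step familiar from work on spread families \cite{ALWZ}.

\begin{lemma}\label{predict}
If the members of $\F$ have size at most $s$, then $|P_\F(T)|\le bs$. If $|\F|<b^{m}$ and distinct elements $e_1,\dots,e_m$ lie in one member of $\F$, then $e_x\in P_\F(\{e_1,\dots,e_{x-1}\})$ for some $x$.
\end{lemma}
\begin{proof}
If $d(T)=0$ then $P_\F(T)$ is empty. Otherwise the first claim follows from $\sum_e d(T+e)\le s\,d(T)$. If the second claim failed, we would have $1\le d(\{e_1,\dots,e_m\})\le|\F|/b^{m}<1$.
\end{proof}

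For $t\in[R]$, let $\F_{0,t}$ be the family of queries of round $t$ that have size at most $K$. Until the proof of Theorem \ref{lower}, these may be arbitrary families of at most $n^q$ such sets. For $0\le i\le J$ define
\[
P_{i,t}=P_{\F_{i,t}},\qquad \F_{i+1,t}=\F_{i,t}\cup\{P_{i,t}(T):T\subseteq E,\ |T|<j_i\}.
\]
By induction $|\F_{i,t}|<n^{j_{i-1}}=b^{j_i}$, because $j_{-1}=q+1$ and $n^{j_{i-1}}+2n^{j_i-1}\le n^{j_i}$. By Lemma \ref{predict}, each set $P_{i,t}(T)$ has size at most $Kb^{i+1}\le K\sqrt n$.

Let $\tau(X)$ be the first $t$ such that $X$ is contained in a member of $\F_{0,t}$, with $\tau(X)=\infty$ if there is none. Our rules are the maps
\[
\cl_i(A)=\bigl\{e:\ e\in P_{i',t}(T)\text{ for some } i'\le i,\ t\le\min\{R,\tau(A+e)\},\ T\subseteq A,\ |T|<j_{i'}\bigr\}.
\]
The condition on $t$ prevents later queries from affecting earlier answers. As $\tau$ is non-decreasing under inclusion, $\cl_i(A)$ grows with both $i$ and $A$.

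Call a sequence of distinct elements \emph{$i$-free} if no element lies in $\cl_i$ of the set of its predecessors. Let $r_i(X)$ be the maximum length of an $i$-free sequence in $X$. Subsequences of $i$-free sequences are $i$-free, so $r_i$ is monotone and subadditive. Let $N(A)$ be the number of subsets of $A$ with fewer than $j$ elements.

\begin{lemma}\label{rules}
The following statements hold.
\begin{enumerate}
\item[(a)] If $A+e\subseteq Q\in\F_{0,t}$, then whether $e\in\cl_i(A)$ depends only on $\F_{0,1},\dots,\F_{0,t}$.
\item[(b)] Every $X\in\F_{i,t}$, $i\le J$, has $r_i(X)\le j(R+1)$.
\item[(c)] For $i<J$ and every $A$, we have $r_{i+1}(\cl_i(A))\le W N(A)$.
\item[(d)] There is a set $O$ of size $k$ with $O\cap\cl_J(O)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $\tau(A+e)\le t$.

For (b), take an $i$-free sequence $e_1,e_2,\dots$ in $X$, and group the elements $e_x$ by the value of $\tau(\{e_1,\dots,e_x\})$. There are at most $R+1$ groups. A group with finite value $t'$ lies in one member of $\F_{0,t'}\subseteq\F_{i,t'}$, namely a query containing the longest prefix with that value. The group with value $\infty$ lies in $X\in\F_{i,t}$, and for it we put $t'=t$. Suppose that a group has at least $j_i$ elements. By Lemma \ref{predict}, one of them satisfies $e_x\in P_{i,t'}(T)$ for a set $T$ of fewer than $j_i$ earlier elements. Since $t'\le\tau(\{e_1,\dots,e_x\})$, this contradicts freeness.

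For (c), the set $\cl_i(A)$ is covered by at most $(J+1)RN(A)$ sets $P_{i',t}(T)$. Each belongs to $\F_{i+1,t}$, so (b) and subadditivity apply.

For (d), the same cover gives $|\cl_J(A)|\le K^{j+2}\sqrt n$ when $|A|\le K$. Choose $O$ uniformly among the sets of size $k$. The probability that some $e\in O$ lies in $\cl_J(O-e)$ is at most
\[
\frac{k\,K^{j+2}\sqrt n}{n-k}\le\frac{2K^{j+3}}{\sqrt n}<1 .
\]
A set never predicts its own elements, so for $e\in O$ the conditions $e\in\cl_J(O)$ and $e\in\cl_J(O-e)$ are the same.
\end{proof}

We now turn the rules into set functions. Give the elements independent uniform labels $U_e\in[0,1]$, and put $p_i=K_i/K$ and $S_i=\{e\in S:U_e\le p_i\}$. Define
\[
\phi_i(S)=\frac{1}{p_{i+1}}\,\Ex\bigl[r_{i+1}\bigl(S_{i+1}\setminus\cl_i(S_i)\bigr)\bigr]\quad(0\le i<J),
\qquad m_i(e,S)=\Pr[e\notin\cl_i(S_i)]\quad(0\le i\le J).
\]
The labels are averaged out, so these are fixed functions. Each $m_i(e,S)$ is non-increasing in $S$.

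\begin{lemma}\label{sandwich}
If $|S|\le K$ and $e\notin S$, then
\[
m_{i+1}(e,S)-\frac1J\ \le\ \phi_i(e|S)\ \le\ m_i(e,S)+\frac1J .
\]
\end{lemma}
\begin{proof}
Fix the labels of $S$ and let $Y=S_{i+1}\setminus\cl_i(S_i)$. Let $Y'$ be the corresponding set for $S+e$, and let $\Delta=r_{i+1}(Y')-r_{i+1}(Y)$. There are three cases.

If $U_e>p_{i+1}$, then $\Delta=0$.

If $p_i<U_e\le p_{i+1}$, then $Y'$ is $Y$ or $Y+e$, so $\Delta\in\{0,1\}$. When $e\in\cl_i(S_i)$ we have $\Delta=0$. When $e\notin\cl_{i+1}(S_{i+1})$ we have $Y'=Y+e$, and $e$ extends every $(i+1)$-free sequence in $Y$, so $\Delta=1$.

If $U_e\le p_i$, then $Y'\subseteq Y+e$ and $Y\subseteq Y'\cup\cl_i(S_i+e)$. By Lemma \ref{rules}(c),
\[
-WN(S_i+e)\le\Delta\le1,\qquad\text{and}\qquad
\Ex[N(S_i+e)]\le2\sum_{x<j}\frac{K_i^{x}}{x!}\le6K_i^{\,j-1}.
\]

Write $\pi=p_i/p_{i+1}=K_i^{-j}$. Taking expectations over the three cases gives
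\[
(1-\pi)\,m_{i+1}(e,S)-6\pi WK_i^{\,j-1}\ \le\ \phi_i(e|S)\ \le\ (1-\pi)\,m_i(e,S)+\pi .
\]
The lemma follows, since $7\pi WK_i^{\,j-1}=7W/K_i\le1/J$.
\end{proof}

Define
\[
\phi=\frac1J\sum_{i=0}^{J-1}\phi_i,\qquad h_0(S)=(1-\lambda)\phi(S)+\lambda|S|,\qquad h(S)=\min\{k,h_0(S)\}.
\]

\begin{lemma}\label{hard}
The function $h$ is monotone and has submodularity ratio at least $1-\lambda$. It satisfies $h(\emptyset)=0$, $h(e)\le1$ for every element $e$, and $h(O)=k$. Its value on a query of round $t$ depends only on the queries of rounds $1,\dots,t$. Every query $Q$ with $|Q|\le k$ has $h(Q)\le2\lambda k$.
\end{lemma}
\begin{proof}
Let $\bar m=\frac1J\sum_{i=1}^{J}m_i$. Averaging Lemma \ref{sandwich} over $i$ gives, for $|S|\le K$,
\[
\bar m(e,S)-\frac1J\le\phi(e|S)\le\bar m(e,S)+\frac2J .
\]
Let $A\subseteq B$, $e\notin B$ and $|B|\le K$. Then $h_0(e|B)\ge\lambda-1/J\ge\lambda/2$. Since $\bar m$ is non-increasing and $3/J\le\lambda^2/2$,
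\[
h_0(e|A)\ge h_0(e|B)-\frac3J\ge(1-\lambda)\,h_0(e|B).
\]
For $|S|<K$ we have $h(e|S)=\min\{h_0(e|S),\,k-h(S)\}\ge0$. For $|S|\ge K$ we have $h(S)=k$, because $\phi\ge0$, and so $h(e|S)=0$. Monotonicity and the bound on the ratio follow.

The definition of $\phi_i$ gives $\phi(\emptyset)=0$ and $\phi(e)\le1$. By Lemma \ref{rules}(d), $r_{i+1}(O_{i+1}\setminus\cl_i(O_i))=|O_{i+1}|$ for all labels, so $\phi(O)=k$. The claim about rounds follows from Lemma \ref{rules}(a) if $|Q|\le K$, and from $h(Q)=k$ otherwise. Finally, for a query $Q$ with $|Q|\le k$, Lemma \ref{rules}(b) and (\ref{small}) give
\[
\phi_i(Q)\le \frac{j(R+1)}{p_{i+1}}\le\frac{WK}{K_0}\le\lambda k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $x_+=\max\{x,0\}$. For $Z\subseteq E$ define
\begin{align*}
u_Z(S)&=|S|+\Bigl(\frac1\gamma-1\Bigr)\Bigl(\max\bigl\{|S\cap Z|,\ \min\{k,\lambda|S|\}\bigr\}-\lambda k\Bigr)_+,\\
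v(S)&=h(S)+\Bigl(\frac{1-\lambda}{\gamma}-1\Bigr)\bigl(h(S)-2\lambda k\bigr)_+ .
\end{align*}
The adversary answers each query $Q$ with $(1-\kappa)u_\emptyset(Q)+\kappa v(Q)$. By Lemma \ref{hard}, it can do so round by round. After the last round it takes $O$ from Lemma \ref{rules}(d) and sets
\[
f=(1-\kappa)u_O+\kappa v .
\]

We first check that $f$ agrees with all the answers. If a query has $|Q|\le K$, then every ordering of $Q\cap O$ is $J$-free, so $|Q\cap O|\le r_J(Q)\le W\le\lambda k$. If $|Q|>K$, then $\min\{k,\lambda|Q|\}=k\ge|Q\cap O|$. In both cases $u_O(Q)=u_\emptyset(Q)$.

Next we check that $f\in\mathcal C(\gamma,\kappa)$. The marginal values of $u_O$ lie in $[1,1/\gamma]$, so $u_O$ has ratio at least $\gamma$. Since $\lambda\le1-\gamma$, for $A\subseteq B$ and $e\notin B$ we have
\[
v(e|A)\ge h(e|A)\ge(1-\lambda)h(e|B)\ge\gamma\,v(e|B)\ge0 .
\]
Thus $f$ is monotone with ratio at least $\gamma$. As $\lambda k\ge1$, we have $u_O(e)=1$ and $v(e)\le1$. Hence $f(e|S)\ge1-\kappa\ge(1-\kappa)f(e)$.

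The output $S$ is a query of size at most $k$, so $u_O(S)\le k$ and $v(S)\le2\lambda k$. Both $u_O(O)$ and $v(O)$ are at least $(1-3\lambda)k/\gamma$. Therefore
\[
\frac{f(S)}{f(O)}\le\frac{\gamma(1-\kappa+2\lambda)}{1-3\lambda}<\gamma(1-\kappa)+\varepsilon .\qedhere
\]
\end{proof}

\paragraph{The algorithm.}
The notation of the lower bound is no longer in force. A random sample either contains many useful elements or makes many other elements useless. The next lemma gives an explicit family with a weaker form of this property: the set in the second alternative may be $O(n^{\delta})$ times too large. Gaussian threshold sets are also used in \cite{AUV}, where they are analyzed by a comparison inequality for submodular functions. The argument below uses only monotonicity of a set map, which lets us treat $\gamma<1$.

\begin{lemma}\label{family}
For some $L=O(n^{\delta})$, one can construct in time $n^{O(\delta^{-2}\log(1/\delta))}$ a family $\mathcal H\subseteq2^E$ with the following property. Let $X\subseteq E$, let $s\ge1$ be an integer, and let $\cl:2^X\to2^X$ be monotone under inclusion. Then for some $H\in\mathcal H$, the set $A=H\cap X$ satisfies one of the following:
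\begin{enumerate}
\item[(i)] at least $s$ elements $e\in A$ have $e\notin\cl(A-e)$;
\item[(ii)] $|A|\le Ls$ and $|A\cup\cl(A)|\ge|X|/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\beta=\delta/20$, $p=\lceil4/\beta\rceil$, $w=\lceil4\beta^{-1}\log_2n\rceil$ and $d=pw$. We first build a design in the sense of \cite{NW}. If two random words in $[p]^w$ agree in $x$ positions, then $\Ex[2^{x}]=(1+1/p)^w\le2^{\beta w/2}$. Summing over the fewer than $n^2\le2^{\beta w/2}$ pairs and applying the method of conditional expectations, we find $n$ words that pairwise agree in at most $\beta w$ positions. Their normalized indicator vectors are unit vectors $v_e\in\mathbb R^d$ with $0\le\langle v_e,v_u\rangle\le\beta$ for $e\ne u$.

Let $\Lambda=1+\sqrt{2\ln n}$, $\sigma=\beta\Lambda$ and $\eta=\sigma/\sqrt d=\Theta(\beta^2)$. Let $\mathcal H$ consist of all sets $\{e:\langle v_e,y\rangle\ge\theta\}$ with $\theta\in\mathbb R$, $y\in\eta\mathbb Z^d$ and $\|y\|\le4\sqrt d$. By a volume bound there are $O(1/\eta)^d$ such points $y$. Each gives at most $n+1$ sets, which are found by sorting integers. Set $L=128e^{5\sigma\Lambda}$. This is $O(n^{\delta})$ because $\Lambda^2\le2+4\ln n$.

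If $|X|\le16s$, take $H=E$. Otherwise let $\Psi$ be the standard Gaussian upper tail, and choose $\theta>0$ with $\Psi(\theta)=8s/|X|$. Since $\Psi(\theta)\le e^{-\theta^2/2}$, we have $\theta+1\le\Lambda$. The hazard rate $-\Psi'/\Psi$ is increasing, exceeds $\ln2$ at $0$, and is at most $x+1$ at $x\ge0$. Hence
\begin{equation}\label{tails}
\Psi(\theta)-\Psi(\theta+1)\ge\frac{4s}{|X|},\qquad\Psi(\theta-5\sigma)\le e^{5\sigma\Lambda}\Psi(\theta).
\end{equation}

Let $z$ be a standard Gaussian vector, let $y$ be a nearest point of $\eta\mathbb Z^d$, and put $Y_e=\langle v_e,z\rangle$. Then $|\langle v_e,y\rangle-Y_e|\le\sigma$. Define
\begin{align*}
Q&=\{u\in X:\langle v_u,y\rangle\ge\theta-\sigma\},\\
A&=\{u\in X:\langle v_u,y\rangle\ge\theta-4\sigma\},\\
B_e&=\{u\in X-e:Y_u-\langle v_u,v_e\rangle Y_e\ge\theta-3\sigma\}.
\end{align*}
Both $Q$ and $A$ have the form $H\cap X$ unless $\|z\|>3\sqrt d$. This exceptional event has probability at most $e^{-d}<1/(16n)$. The set $B_e$ is independent of $Y_e$. From the definitions,
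\[
\theta\le Y_e\le\theta+1\ \Longrightarrow\ e\in Q\text{ and }Q-e\subseteq B_e,
\qquad\quad Y_e\ge0\ \Longrightarrow\ B_e\subseteq A .
\]

Suppose first that $\sum_{e\in X}\Pr[e\in\cl(B_e)]\le|X|/2$. By the first implication and (\ref{tails}), the expected number of $e\in Q$ with $e\notin\cl(Q-e)$ is at least $2s$. The exceptional event contributes less than $1$, so some non-exceptional outcome of $Q$ satisfies (i).

Otherwise the second implication gives $\Ex|\cl(A)|\ge|X|/4$. So $|\cl(A)|\ge|X|/8$ with probability at least $1/8$. By (\ref{tails}) and Markov's inequality, $|A|>Ls$ has probability at most $1/16$. Hence some non-exceptional outcome of $A$ satisfies (ii).
\end{proof}

In the next two lemmas, $g$ is any monotone set function and $0<\xi\le1/8$. For a threshold $\mu\ge0$, say that $e$ is \emph{blocked} by $S$ if $e\in S$ or if $g(e|B)<\mu$ for some $B\subseteq S$.

\begin{lemma}\label{step}
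Given $S$, a nonempty set $X\subseteq E\setminus S$, a threshold $\mu$ and an integer $s\ge1$, one can deterministically find one of the following in $O(\xi^{-1}\log n)$ rounds of $O(n|\mathcal H|)$ queries:
\begin{enumerate}
\item[(i)] a set $I\subseteq X$ with $|I|=s$ and $g(S\cup I)-g(S)\ge(1-\xi)s\mu$;
\item[(ii)] a set $A\subseteq X$ with $|A|\le Ls$, together with at least $\xi|X|/2$ elements of $X$ blocked by $S\cup A$. If $s=1$, then $A=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s=1$ it suffices to query $g(e|S)$ for all $e\in X$. Otherwise, start with $I_H=H\cap X$ for every $H\in\mathcal H$. In each round, cut each $I_H$ into as many disjoint ordered blocks of size $s$ as possible. For an element $e$ whose set of predecessors in its block is $P$, query $g(e|S\cup P)$. If this is below $\mu$, record the failure $(P,e)$ and delete $e$ from $I_H$.

A block with at most $\xi s$ failures satisfies (i), and we return it. If there is no such block, every $I_H$ of size at least $s$ loses at least a $\xi/2$ fraction of its elements. So after $O(\xi^{-1}\log n)$ rounds, $|I_H|<s$ for all $H$.

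Let $\cl(A)$ be the set of all $e$ with a recorded failure $(P,e)$ such that $P\subseteq A$. This map is monotone. Every element $e$ deleted from $I_H$ lies in $\cl((H\cap X)-e)$, so alternative (i) of Lemma \ref{family} fails for every $H$. Alternative (ii) of that lemma gives the required set, which we find from the records.
\end{proof}

We now compensate for the factor $L$ by making the steps about $L$ times smaller.

\begin{lemma}\label{greedy}
Given $S$, a set $X$ and an integer $1\le k'\le n$, one can deterministically find $T\subseteq X\setminus S$ with $|T|\le k'$ in $O_\xi(L\log^3n)$ rounds, such that every $e\in X\setminus(S\cup T)$ has a set $B_e\subseteq S\cup T$ with
\[
g(S\cup T)-g(S)\ge(1-4\xi)\,k'\,g(e|B_e).
\]
\end{lemma}
\begin{proof}
Assume $X\not\subseteq S$. First put into $T$ an element attaining $\mu_0=\max_{e\in X\setminus S}g(e|S)$. Set
\[
D=\lceil\xi^{-1}\ln n\rceil,\qquad M=D\lceil1+2\xi^{-1}\ln n\rceil,\qquad s=\max\{1,\lfloor\xi k'/(LM)\rfloor\}.
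\]
Stage $i=1,\dots,D$ uses the threshold $\mu_i=(1-\xi)^i\mu_0$ and starts with the pool $X\setminus(S\cup T)$. While the pool is nonempty, apply Lemma \ref{step} to $S\cup T$ and the pool. Add the returned set $I$ or $A$ to $T$, and remove from the pool the added elements and those reported as blocked. Stop the whole procedure as soon as $|T|\ge(1-\xi)k'$.

Each step adds at most $\max\{1,\xi k'\}$ elements, so $|T|\le k'$. There are at most $M$ steps of type (ii), and together they add at most $\xi k'$ elements. There are at most $k'/s\le2LM/\xi$ steps of type (i). This gives the bound on rounds.

If all stages finish, every remaining $e$ has a set $B_e$ with $g(e|B_e)\le\mu_D\le\mu_0/k'$. The first element alone gained $\mu_0$, so the claim holds. If the procedure stops in stage $i$, every remaining $e$ has a set $B_e$ with $g(e|B_e)\le\mu_{i-1}$. Here a stop right after the first element counts as stage $1$. The first element and the steps of type (i) account for at least $(1-2\xi)k'$ elements, with average gain at least $(1-\xi)\mu_i$. The total gain is thus at least $(1-4\xi)k'\mu_{i-1}$.
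\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
As in \cite{SVW}, we split $f$ into an additive part and a monotone part:
\[
l(S)=(1-\kappa)\sum_{e\in S}f(e),\qquad g=f-l .
\]
The curvature bound makes $g$ monotone. Let $m\ge8$ be an integer, chosen below, and let $\xi=1/m$. Let $O$ be an optimal set of size $k$. If $k\le m^2$, we enumerate all feasible sets.

\emph{Guessing the additive part.} This step is in the spirit of \cite{Yoshida}. Order $O$ by decreasing $l$, and let $O_0$ consist of its first $m^2$ elements. Cut the rest into consecutive groups $O_1,O_2,\dots$, where a group starting after position $x$ has size $m\lfloor x/m^2\rfloor$. Shorten the last group to the largest multiple of $m$ that fits, and move the fewer than $m$ leftover elements to $O_0$. There are $O(m\log n)$ groups, and their sizes $k_c$ depend only on $k$ and $m$.

Let $l^*=\max_el(e)\le f(O)$. Obtain $y_c$ by rounding $\min_{o\in O_c}l(o)$ down to a number $(1-\xi)^il^*$, or to $0$ if it is at most $\xi l^*/n$. Consider any level $y>0$, and suppose that $x'$ elements of $O$ have weight at least $y$. Those among them whose group has minimum below $y$ all lie in one group, of size at most $\xi x'$. Integrating over $y$ and accounting for the rounding gives
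\begin{equation}\label{lin}
l(O_0)+\sum_ck_cy_c\ge l(O)-3\xi f(O).
\end{equation}
There are $n^{O(m^2)}$ choices of $O_0$. The sequence $(y_c)$ is non-increasing and its entries have $O_m(\log n)$ possible values, so there are $n^{O_m(1)}$ choices for it. We try all choices in parallel and return the best result. Every run will produce a feasible set, so it suffices to analyze the correct choice.

\emph{The algorithm.} Let $E_c=\{e\notin O_0:l(e)\ge y_c\}$, so that $O_c\subseteq E_c$. Start with $S=O_0$ and perform $m$ phases. In a phase, for each $c$ in turn, apply Lemma \ref{greedy} with $X=E_c$ and $k'=k_c/m$, and add the result to $S$. At the end, extend $S$ to a set $S^+$ of size $k$ by adding the remaining elements of largest weight $l$. This takes $O_m(L\log^4n)$ rounds.

\emph{The additive part.} Consider the transversal matroid on $E\setminus O_0$ that has, for each $c$, $k_c$ slots accepting the elements of $E_c$. The set $O\setminus O_0$ fills all the slots, and $S\setminus O_0$ is independent. So $S\setminus O_0$ extends to a set that fills all the slots. The extension $S^+$ is at least as heavy as this one, and (\ref{lin}) gives
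\[
l(S^+)\ge l(O)-3\xi f(O).
\]

\emph{The monotone part.} Suppose that a phase turns $S$ into $S'$. Since $|O_c\setminus S'|\le k_c$, Lemma \ref{greedy} provides sets $B_o\subseteq S'$ with
\[
m\bigl(g(S')-g(S)\bigr)\ge(1-4\xi)\sum_{o\in O\setminus S'}g(o|B_o).
\]
Add the elements of $O\setminus S'$ to $S'$ one at a time. The submodularity ratio of $f$ gives
\[
g(O)-g(S')\le\sum_{o\in O\setminus S'}\Bigl(\frac{f(o|B_o)}{\gamma}-l(o)\Bigr)
\le\frac1\gamma\sum_{o\in O\setminus S'}g(o|B_o)+\Bigl(\frac1\gamma-1\Bigr)l(O).
\]
With $V=f(O)-l(O)/\gamma$, the last two inequalities yield
\[
V-g(S')\le\frac{V-g(S)}{1+(1-4\xi)\gamma/m}.
\]
After $m$ phases we get $g(S^+)\ge(1-e^{-\gamma})V-O(\xi)f(O)$. This is immediate if $V<0$, and otherwise uses $V\le f(O)$. Therefore
\[
f(S^+)\ge(1-e^{-\gamma})f(O)+\Bigl(1-\frac{1-e^{-\gamma}}{\gamma}\Bigr)l(O)-O(\xi)f(O).
\]
The coefficient of $l(O)$ is non-negative, and $l(O)\ge\gamma(1-\kappa)f(O)$. Substituting gives
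\[
f(S^+)\ge\bigl(\gamma(1-\kappa)+\kappa(1-e^{-\gamma})-O(\xi)\bigr)f(O).
\]
Taking $m$ large enough in terms of $\varepsilon$ proves the deterministic statement.

\emph{The randomized algorithm.} We implement Lemma \ref{step} in one round with $L=1$. The case $s=1$ is unchanged, and if $|X|\le s$ with $s\ge2$ we return $A=X$. Otherwise we draw a uniformly random sequence of $s$ distinct elements of $X$. We query $g(e|S\cup P)$ for every prefix $P$ and every $e\in X\setminus P$.

Call $P$ \emph{heavy} if at least $\xi|X|/2$ elements of $X$ lie in $P$ or have $g(e|S\cup P)<\mu$. A heavy prefix gives (ii). After a prefix that is not heavy, the next element fails the threshold with probability at most $\xi/2$. By Markov's inequality, with probability at least $1/2$ either some prefix is heavy or at most $\xi s$ elements fail. The latter gives (i). Running $O_\varepsilon(\log n)$ independent trials in parallel makes all $n^{O_\varepsilon(1)}$ calls succeed with probability at least $1-1/n$. The total number of rounds is $O_\varepsilon(\log^3n)$.
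\end{proof}

\paragraph{Exactly submodular functions.}
Theorem \ref{upper} includes $\gamma=1$, but our proof of Theorem \ref{lower} does not. The error left after telescoping is of order $1/J$, and it must be absorbed by $1-\gamma$. It remains open whether a deterministic algorithm with polynomially many queries and polylogarithmically many rounds can achieve a constant ratio for monotone submodular functions. By Theorem \ref{lower}, such an algorithm would have no constant guarantee on $\mathcal C(\gamma,1)$ for any fixed $\gamma<1$.

\end{document}
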